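# Adaptive Stabilization Without Resets: When a Large State Hides an Unstable Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stabilization by random linear feedbacks runs several possibly unstable closed loops one after another. Every loop but the first may therefore have to be identified from an exponentially large initial state. We ask whether this matters.

It matters exactly when an eigenvalue outside the unit circle is repeated. For a regular closed loop, least squares on $n$ samples is consistent uniformly over initial states of norm at most $R_n$ if and only if $\sqrt n\,R_n^{m-1}|\lambda|^{-n}\to0$ for every such eigenvalue $\lambda$, where $m$ is its algebraic multiplicity. Slightly above this threshold, a Gaussian trajectory can be indistinguishable from one in which a copy of $\lambda$ is replaced by the stable eigenvalue $1/\lambda$. When these eigenvalues are simple, we prove a finite time bound that is independent of the initial state. We then show that random feedback separates them. As a result, epochs of equal, polynomial length suffice to stabilize every stabilizable system.

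## I. Introduction

Consider a system with state $x_t\in\mathbb R^p$, input $u_t\in\mathbb R^r$ and noise $w_t$, which evolves as
$$x_{t+1}=A_0x_t+B_0u_t+w_{t+1},\qquad t=0,1,\dots \tag{1}$$
The matrices $A_0,B_0$ are unknown, and a stabilizing feedback must be learned from one trajectory.

Faradonbeh, Tewari and Michailidis [1] proposed to apply a few random feedbacks $u_t=L_ix_t$ in consecutive epochs, and to estimate each closed-loop matrix $A_0+B_0L_i$ by least squares. They showed that these matrices are almost surely *regular* and have no eigenvalue on the unit circle. Those are the hypotheses of their identification theorem [2]. The state is never reset, and the implementation in [3] uses epochs of equal length. An epoch of length $n$ can thus inherit a state whose norm is exponential in $n$. *Can the inherited state prevent the identification of a regular closed loop?*

The literature does not seem to address this. Least squares is inconsistent for irregular matrices [4], [5], and it is consistent for regular ones when the initial state is fixed [2], [6]. The explicit constant for the stable case in [2] is proportional to $\max(1,\|x_0\|_\infty^2)$, a dependence that would make the length of each epoch exponential in that of the previous one. Sarkar and Rakhlin [6] allow unit roots, but assume a bounded initial state and sub-Gaussian noise with a bounded density. Their constants also depend on the Jordan form. The single-trajectory bounds of [7], [8] exclude explosive dynamics. For a scalar unit root, distant initialization is known to *accelerate* estimation [9].

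We show that a large state can be harmful, and determine exactly how large it must be (Theorem 1). Beyond a slightly larger size, the failure is not specific to least squares (Theorem 2). The two properties verified in [1] are consequently insufficient for equal epochs (Example 2). The right property is *algebraic* simplicity of the explosive eigenvalues (Theorem 3). Random feedback provides it with a quantitative margin, which gives an explicit guarantee for the method of [1] (Theorem 4). Methods that inject designed inputs, such as [10], [11], can use fewer steps; our subject is identification under static feedback.

The analysis has to deal with three issues.

1. The usual self-normalized bounds involve the log-determinant of the Gram matrix, which is unbounded over initial states.
2. An explosive trajectory contains a small component that depends on *future* noise. As observed in [4], [5], this component is what defeats least squares for irregular matrices. We must determine when a large initial state exposes it.
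3. The noise may be discrete, and eigenvalues may lie on or arbitrarily near the unit circle.

Section II formulates the problem. Section III states the identification results, which are proved in the appendices. Section IV treats random feedback and stabilization.

### A. Notation

We write $A'$ for the transpose and $A^*$ for the conjugate transpose. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The norm of a polynomial is the Euclidean norm of its coefficients. We put $\sigma_{\min}(A)=\min_{\|v\|=1}\|A^*v\|$. Left eigenvectors are row vectors. An eigenvalue $\lambda$ is *explosive* if $|\lambda|>1$, and $m_\lambda$ is its algebraic multiplicity. The letter $c$ denotes positive constants that depend only on the noise parameters $b_1,b_2,\alpha,\lambda_{\min}(C)$ below, and may change from line to line.

## II. Problem Formulation

We keep the noise model of [1].

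**Assumption 1 (Sub-Weibull noise).** The $w_t$ are independent, with mean zero and covariance $C\succ0$. For some $b_1,b_2,\alpha>0$, their coordinates satisfy $\mathbb P(|w_{t,i}|>y)\le b_1\exp(-y^\alpha/b_2)$ for all $y>0$.

Write $\theta=[A,B]$, $\theta_0=[A_0,B_0]$ and $q=p+r$. We assume that $\theta_0$ is stabilizable. By the Hautus test, this means that
$$\mu=\min\Big\{1,\ \inf_{|z|\ge1}\sigma_{\min}\big([A_0-zI,\ B_0]\big)\Big\}>0 .$$

Let $L(\theta)$ be the optimal LQ feedback of a stabilizable $\theta$, for fixed positive definite cost matrices. It is continuous in $\theta$. So, as in [1, Lemma 1], there is $\epsilon_0\in(0,1]$ such that every $\theta$ with $\|\theta-\theta_0\|\le\epsilon_0$ is stabilizable and makes $A_0+B_0L(\theta)$ stable. The goal is to find such a $\theta$ from an arbitrary initial state.

**Definition 1 (Regularity and explosive gap).** A matrix $D\in\mathbb R^{p\times p}$ is *regular* if every explosive eigenvalue has a one-dimensional eigenspace. If $\lambda_1,\dots,\lambda_p$ are its eigenvalues, listed with algebraic multiplicity, its *explosive gap* is
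$$g(D)=\min\big(\{1\}\cup\{|\lambda_i-\lambda_j|:\ i\ne j,\ |\lambda_i|>1\}\big).$$

Thus $g(D)>0$ if and only if all explosive eigenvalues are simple. An explosive Jordan block of size at least two is regular, but its gap is zero.

## III. Closed-loop Identification

Within one epoch the state obeys $x_{t+1}=Dx_t+w_{t+1}$. Let $\hat D_n$ be any measurable minimizer of $\sum_{t<n}\|x_{t+1}-Ex_t\|^2$ over $E\in\mathbb R^{p\times p}$. In this section $x_0$ is deterministic and may depend on $n$.

**Theorem 1 (Exact threshold).** *Let $D\in\mathbb R^{p\times p}$ and $R_n\ge1$. The following are equivalent.*

*(a) For every $\epsilon>0$, $\ \sup_{\|x_0\|\le R_n}\mathbb P(\|\hat D_n-D\|>\epsilon)\to0$.*

*(b) $D$ is regular, and every explosive eigenvalue $\lambda$ satisfies*
$$\sqrt n\;R_n^{\,m_\lambda-1}\,|\lambda|^{-n}\to0. \tag{2}$$

In particular, least squares is consistent uniformly over all initial states if and only if $g(D)>0$. Eigenvalues on or inside the unit circle impose no restriction, whatever their Jordan structure.

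The next result describes the data when the factor $\sqrt n$ is removed from (2) and the remaining expression diverges.

**Theorem 2 (Mirrored eigenvalue).** *Let the noise be $\mathcal N(0,C)$, let $D$ be regular, and let $\lambda$ be an explosive eigenvalue with $m=m_\lambda\ge2$. There are a vector $e\in\mathbb R^p$ and real matrices $\tilde D$ and $\tilde C\succ0$ with the following properties.*

*(i) The spectrum of $\tilde D$ is that of $D$, with one copy of $\lambda$ replaced by $1/\lambda$. If $\lambda$ is not real, one copy of $\bar\lambda$ is also replaced by $1/\bar\lambda$.*

*(ii) Let $x_0=\rho_ne+O(1)$, where $\rho_n\in\mathbb R$ and $|\rho_n|^{m-1}|\lambda|^{-n}\to\infty$. There are random matrices $\tilde D_n$, converging to $\tilde D$ in probability, such that the total variation distance between the following two laws of $(x_1,\dots,x_n)$ tends to zero. The first is the true law. The second is obtained by drawing $\tilde D_n$, and then running the system with matrix $\tilde D_n$ and independent $\mathcal N(0,\tilde C)$ noise from the same $x_0$.*

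Consider any estimator that is not given the noise covariance. If it is consistent from these initial states, uniformly for matrices near $\tilde D$ with covariance $\tilde C$, then it converges to $\tilde D$ when the truth is $D$. It reports a stable mode in place of an unstable one.

A positive gap removes the obstruction, and it enters the sample size only through a logarithm.

**Theorem 3 (Identification from any state).** *Let $g(D)>0$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. Suppose that*
$$n\ \ge\ \frac{c\,p^3}{\epsilon^2}\,\log^{1+4/\alpha}\!\Big(\frac{np\,(2+\|D\|)}{g(D)\,\delta}\Big). \tag{3}$$
*Then, for every $x_0\in\mathbb R^p$, we have $\mathbb P(\|\hat D_n-D\|_F\le\epsilon)\ge1-\delta$.*

The power of $\log(1/\delta)$ is the same as in [1, Theorem 1]. However, (3) involves no initial state, no distance to the unit circle, and no Jordan basis. It also avoids the anti-concentration function $\psi(\delta)$, which [1], [2] bound only for noise with a density. We do not claim that the power of $p$ is optimal.

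**Example 1.** Let the noise be $\mathcal N(0,I_2)$, let $\varsigma\ne0$, and put
$$D=\begin{bmatrix}2&\varsigma\\0&2\end{bmatrix},\qquad \tilde D=\begin{bmatrix}2&\varsigma\\0&1/2\end{bmatrix}.$$
By Theorem 1, least squares is uniformly consistent on the ball of radius $R_n$ if and only if $R_n=o(2^n/\sqrt n)$. The construction in Appendix C gives this $\tilde D$, with $e=(\varsigma,0)'$ and $\tilde C=\mathrm{diag}(1,1/4)$. The gap is bounded below near $\tilde D$. Hence Theorems 2 and 3 show that $\hat D_n\to\tilde D$ in probability whenever $x_0=\rho_ne+O(1)$ and $|\rho_n|/2^n\to\infty$.

## IV. Stabilization Algorithm

The procedure of [1] applies $k=1+\lceil r/p\rceil$ feedbacks $L_1,\dots,L_k$. Let $\hat D^{(i)}$ be the least-squares estimate of $D^{(i)}=A_0+B_0L_i$ from the $i$-th epoch. For a tolerance $\tilde\epsilon>0$, put
$$M=\begin{bmatrix}I_p&\cdots&I_p\\L_1&\cdots&L_k\end{bmatrix},\qquad \Omega=\big\{[A,B]:\ \|A+BL_i-\hat D^{(i)}\|\le\tilde\epsilon\ \text{ for all } i\big\}. \tag{4}$$
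The output is $\Omega$. The harmful initial states of Section III can be produced by the procedure itself, if the feedbacks are only required to give regular closed loops without unit roots.

**Example 2.** Let $A_0$ be the matrix $D$ of Example 1, let $B_0=I_2$ and $x_0=0$, and take standard Gaussian noise and identity cost matrices. Apply $L_1=\mathrm{diag}(5,0)-A_0$ and then $L_2=0$, for $n$ steps each. Both closed loops are regular and have no unit root, and $M$ is invertible.

The second epoch starts at $(5^nG_n,\ w_{n,2})'$, where $G_n$ is Gaussian with variance tending to $1/24$. Example 1 holds for every admissible sequence of initial states, so it applies conditionally on the first epoch. Thus $\hat D^{(2)}\to\tilde D$, while $\hat D^{(1)}\to\mathrm{diag}(5,0)$. The point $\hat\theta=[\hat D^{(1)},\hat D^{(2)}]M^{-1}$ always lies in $\Omega$, and it converges to $[\tilde D,\ \mathrm{diag}(1,1/4)]$.

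At $\varsigma=0$, the Riccati equation of this limit decouples. Its second diagonal entry satisfies $K\le1+K/4$, so the second gain has modulus at most $K/8\le1/6$. The true closed loop then has an eigenvalue of at least $11/6$. By continuity, for each sufficiently small $\varsigma\neq0$, the feedback $L(\hat\theta)$ fails to stabilize (1) with probability tending to one.

We therefore need a lower bound on the gap under random feedback. For controllable systems, generic feedback is known to give distinct eigenvalues [12]. For $B_0=I$, quantitative bounds appear in [13]. We need arbitrary stabilizable pairs, whose uncontrollable eigenvalues may be repeated. Following the approach of Demmel [14], we show that a small gap places $L$ near an algebraic hypersurface. The first lemma says that this is unlikely. Its comparison of successive derivatives is an idea from [15].

**Lemma 1 (Distance to complex zeros).** *Let $F\ne0$ be a real polynomial of degree at most $d$ in $N$ variables. Let $\xi\in\mathbb R^N$ have independent coordinates with densities bounded by one. The probability that $F$ has a zero in $\mathbb C^N$ within distance $s$ of $\xi$ is at most $8d^3N^{3/2}s$.*

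**Proof.** Let $f\neq0$ be a univariate polynomial of degree at most $d$, with roots $t_i$. Since $\dot f/f=\sum_i(t-t_i)^{-1}$, the set $\{t\in\mathbb R:|\dot f|>K|f|\}$ has length at most $2d^2/K$.

Next let $G$ be a real vector-valued polynomial of degree at most $d$, and let $f$ be its inner product with a standard Gaussian vector. At a point where $\|\dot G\|>K\|G\|$, the centered jointly Gaussian variables $\dot f$ and $Kf$ have ordered variances. So $|\dot f|>K|f|$ with probability at least $1/2$. By Fubini's theorem, $\{\|\dot G\|>K\|G\|\}$ has length at most $4d^2/K$.

Let $G_j$ be the array of all $N^j$ partial derivatives of $F$ of order $j$, and take $K=1/(2s\sqrt N)$. Apply the last bound in each coordinate, for each $j<d$. Outside an event of probability $4d^3N/K=8d^3N^{3/2}s$, we get $\|G_{j+1}(\xi)\|\le\|G_j(\xi)\|/(2s)$ for all $j$. For complex $\Delta$ with $\|\Delta\|\le s$, Taylor's formula then gives
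$$|F(\xi+\Delta)-F(\xi)|\le(\sqrt{\mathrm e}-1)\,|F(\xi)|.$$
Since $F(\xi)\ne0$ almost surely, $F(\xi+\Delta)\ne0$. ∎

**Lemma 2 (Closed-loop gap).** *Let $L\in\mathbb R^{r\times p}$ have independent entries with densities bounded by one. For $0<s<\mu$ and $\kappa>0$,*
$$\mathbb P\big(g(A_0+B_0L)\le s,\ \|L\|\le\kappa\big)\le 8p^6(pr)^{3/2}(1+\kappa)\,s/\mu .$$

**Proof.** In a Kalman basis, $A_0+B_0L$ is block triangular for every complex $L$. One diagonal block is the closed loop of the controllable part. The other does not depend on $L$, and $[A_0-zI,B_0]$ loses rank at each of its eigenvalues $z$. Let $F(L)$ be the discriminant of the characteristic polynomial of the first block, with $F=1$ if that block has size less than two. Its degree is at most $p^2$, and $F\not\equiv0$ by pole placement.

On the event in the lemma, $D=A_0+B_0L$ has two eigenvalues, counted with multiplicity, such that $|\lambda_1|>1$ and $|\lambda_1-\lambda_2|\le s$. Let $\ell$ be a unit left eigenvector for $\lambda_1$. From
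$$\ell\,[A_0-\lambda_1I,\ B_0]=\ell B_0\,[-L,\ I_r]$$
we get $\|\ell B_0\|\ge\mu/(1+\kappa)$. Now use Brauer's rank-one shift [16]:
$$\Delta=(\lambda_2-\lambda_1)\frac{(\ell B_0)^*\,\ell}{\|\ell B_0\|^2},\qquad \|\Delta\|_F\le\frac{(1+\kappa)s}{\mu}.$$
The matrix $D+B_0\Delta$ agrees with $D$ on the invariant subspace $\ker\ell$, and $\ell(D+B_0\Delta)=\lambda_2\ell$. Hence $\lambda_2$ is a repeated eigenvalue of it. Moreover, $\sigma_{\min}([A_0-\lambda_2I,B_0])\ge\mu-s>0$, so both copies belong to the controllable block. Thus $F(L+\Delta)=0$, and Lemma 1 applies. ∎

The algorithm below is that of [1], with equal epochs and an explicit version of the redrawing step suggested there.

> **Algorithm 1: Stabilization with equal epochs**
>
> **Input:** epoch length $n$. **Output:** stabilizing set $\Omega$.
>
> 1. Draw $L_1,\dots,L_k$ with independent $\mathcal N(0,1)$ entries. Repeat until $\sigma_{\min}(M)\ge1/(70q)$.
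> 2. For $i=1,\dots,k$, apply $u_t=L_ix_t$ for $(i-1)n\le t<in$, and compute $\hat D^{(i)}$.
> 3. Return the set $\Omega$ of (4), with $\tilde\epsilon=\epsilon_0/(140q\sqrt k)$.

We first check that each draw is accepted with probability at least $1/2$. Multiply $M$ on the right by $O\otimes I_p$, where $O$ is orthogonal with first column $k^{-1/2}(1,\dots,1)'$. The first $q$ columns of the product form
$$\begin{bmatrix}\sqrt kI_p&0\\G_1&G_2\end{bmatrix},$$
where $G_1\in\mathbb R^{r\times p}$ and $G_2\in\mathbb R^{r\times r}$ are standard Gaussian. Hence $1/\sigma_{\min}(M)\le1+\|G_2^{-1}\|(1+\|G_1\|)$. We have $\mathbb E\|G_1\|\le\sqrt{2q}$, and $\mathbb P(\|G_2^{-1}\|\ge y)\le2.35\sqrt r/y$ by [17]. So, with probability at least $1/2$, both $\|G_1\|\le6\sqrt q$ and $\|G_2^{-1}\|\le10\sqrt r$ hold, and the draw is accepted.

Next take
$$\kappa=\sqrt{8kpr/\delta},\qquad s=\frac{\mu\delta}{64\,k\,p^6(pr)^{3/2}(1+\kappa)}.$$
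By Markov's inequality and Lemma 2, a draw satisfies $\|L_i\|\le\kappa$ and $g(D^{(i)})>s$ for all $i$, except with probability $\delta/4$. Conditioning on acceptance at most doubles this probability. For such feedbacks,
$$\log\frac{2+\|D^{(i)}\|}{g(D^{(i)})}\le c\log\frac{q(2+\|\theta_0\|)}{\mu\delta}.$$

Theorem 3 holds for every initial state. We may therefore apply it to each epoch, conditionally on the feedbacks and on the past, with accuracy $\tilde\epsilon$ and failure probability $\delta/(2k)$. Since $kp\le2q$, condition (3) follows from (5) below. Thus $\theta_0\in\Omega$ with probability at least $1-\delta$. On that event, every $\theta\in\Omega$ satisfies $\|(\theta-\theta_0)M\|\le2\sqrt k\,\tilde\epsilon$, and hence $\|\theta-\theta_0\|\le\epsilon_0$. We have proved the following.

**Theorem 4 (Stabilization).** *Let $\delta\in(0,1/2]$, and suppose that*
$$n\ \ge\ \frac{c\,p^2q^3}{\epsilon_0^2}\,\log^{1+4/\alpha}\!\Big(\frac{nq\,(2+\|\theta_0\|)}{\mu\,\delta}\Big). \tag{5}$$
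*Then, for every initial state, with probability at least $1-\delta$ the output of Algorithm 1 contains $\theta_0$, and $A_0+B_0L(\theta)$ is stable for every $\theta\in\Omega$.*

Up to logarithmic factors, a total of $pq^4/\epsilon_0^2$ steps is therefore enough.

## V. Conclusion

Regularity decides whether least squares identifies a closed loop from a fixed initial state. When the state is inherited from earlier unstable dynamics, algebraic multiplicities matter as well, through the exact threshold (2). Random feedback makes the explosive eigenvalues simple, and for this reason it needs neither resets nor growing epochs.

Two questions remain open. One is whether another estimator succeeds in the window $|\lambda|^n/\sqrt n\lesssim R_n^{m-1}\lesssim|\lambda|^n$ between Theorems 1 and 2. The other is the form of the threshold for singular noise covariances, which would cover autoregressions of higher order.

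## Appendix A: Auxiliary Results

Least squares is invariant under scaling of the state, so we assume $C\succeq I$. Let $n\ge p$, $\delta\le1/2$, and
$$a=2+\|D\|,\qquad b=c\log^{1/\alpha}(np/\delta).$$
The constant is chosen so that $b\ge1$, $\mathbb Ew_{t,i}^4\le b^4$, and the event $\mathcal E=\{|w_{t,i}|\le b\text{ for all }t\le n,\ i\le p\}$ has probability at least $1-\delta$.

The inequality $\exp(y-y^2/2)\le1+y+y^2/2$ shows, as in [18], that for square integrable martingale differences $\Delta_j$,
$$\exp\sum_{j\le t}\Big(\Delta_j-\tfrac12\Delta_j^2-\tfrac12\mathbb E[\Delta_j^2\mid w_1,\dots,w_{j-1}]\Big)\quad\text{is a supermartingale.} \tag{6}$$
By the maximal inequality, it ever exceeds $1/\delta$ with probability at most $\delta$.

Apply this with $\Delta_t=\pm(w_{t,i}w_{t,j}-C_{ij})/(20pb^4)$, and suppose that $n\ge160p^2b^4\log(2p^2/\delta)$. With probability at least $1-2\delta$, every entry of $\sum_{j\le t}(w_jw_j'-C)$ then has modulus at most $n/(4p)$, for all $t\le n$. In that case,
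$$\sum_{j\le t}w_jw_j'\succeq\frac n4I\qquad\text{for } n/2\le t\le n. \tag{7}$$

Fix $\eta\ge0$. Let $\Pi$ be the real spectral projector of $D$ for the eigenvalues with $|\lambda|>\exp(\eta)$. Taking negative powers of $D$ on the range of $\Pi$, we have
$$x_t=D^tz+s_t+y_t\qquad(0\le t\le n), \tag{8}$$
where
$$z=x_0+\sum_{j=1}^nD^{-j}\Pi w_j,\qquad s_t=\sum_{j=1}^tD^{t-j}(I-\Pi)w_j,\qquad y_t=-\sum_{j=t+1}^nD^{t-j}\Pi w_j .$$
Let $X,S,Y$ have columns $x_t,s_t,y_t$ for $0\le t<n$. Let $W=[w_1,\dots,w_n]$ and $E=\hat D_n-D$. Write $W_i$ and $E_i$ for their $i$-th rows, viewed as column vectors. The normal equations give
$$EXX'=WX',\qquad\text{and so}\qquad\|X'E_i\|^2=\langle W_i,X'E_i\rangle. \tag{9}$$

**Lemma 3.** *Let $h\ge1$ bound $\|D^t(I-\Pi)\|$ for $0\le t\le n$, and put $\beta^2=c\,b^2p\log(npah/\delta)$. With probability at least $1-2\delta$, for all $i$ and all $v\in\mathbb R^p$,*
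$$|\langle W_i,(X-Y)'v\rangle|\le\beta\big(\|(X-Y)'v\|+\|v\|/a\big).$$

**Proof.** Whatever $z$ is, the sequence $(v'D^tz)_{t<n}$ obeys the recurrence given by the characteristic polynomial of $D$. The solutions of this recurrence form a *deterministic* $p$-dimensional subspace of $\mathbb R^n$. Let the rows of $\Phi$ be an orthonormal basis of it, and let $\Psi$ be $\Phi$ stacked on $S$. The column $\psi_t$ of $\Psi$ depends only on $w_1,\dots,w_t$. On $\mathcal E$ we have $\|S\|\le\bar s:=n^{3/2}\sqrt p\,bh$. Put $\nu=1/(a(1+\bar s))$.

We use the method of mixtures [19]. Take $\Delta_{t+1}=w_{t+1,i}\,u'\psi_t$ in (6), and integrate over $u\sim\mathcal N(0,(2b^2\nu^2)^{-1}I_{2p})$. With
$$G=2b^2\nu^2I+\sum_{t<n}(w_{t+1,i}^2+C_{ii})\psi_t\psi_t',$$
Markov's inequality gives, except with probability $\delta/p$,
$$\|G^{-1/2}\Psi W_i\|^2\le\log\det\big(G/(2b^2\nu^2)\big)+2\log(p/\delta).$$
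On $\mathcal E$ we have $G\preceq2b^2(\nu^2I+\Psi\Psi')$, so the log-determinant is at most $2p\log(1+(1+\bar s^2)/\nu^2)$. Therefore, for all $i$ and $u$,
$$|\langle W_i,\Psi'u\rangle|\le\tfrac12\beta\big(\|\Psi'u\|+\nu\|u\|\big).$$
Choose $u=(u_1,v)$ with $\Phi'u_1=(v'D^tz)_{t<n}$. Then $\Psi'u=(X-Y)'v$ and $\|u_1\|\le\|\Psi'u\|+\bar s\|v\|$. So $\nu\|u\|\le\|\Psi'u\|+\|v\|/a$, which proves the claim. ∎

It remains to control $Y$, which depends on future noise. Put $N=n-p$. Let $\tau\in[0,\infty]$ be the least number such that every $u$ in the range of $\Pi$ can be written as
$$u=f(D)x_N,\qquad f\text{ a complex polynomial},\quad \deg f<p,\quad\|f\|\le\tau\|u\|.$$
Put
$$\omega^2=\sum_{j<p}\|x_{N+j}-D^jx_N\|^2,\qquad\gamma=\tau\|Y\|_F(1+a\omega).$$
Note that $\omega$ does not depend on $x_0$. By Cauchy–Schwarz, each such $u$ satisfies $|v'u|\le\tau\|u\|(\|X'v\|+\omega\|v\|)$. Taking $u=y_t$ gives $\|Y'v\|\le\gamma(\|X'v\|+\|v\|/a)$. If $\gamma\le1$, Lemma 3 thus yields, for all $i$ and $v$,
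$$|\langle W_i,X'v\rangle|\le\bar\beta\big(\|X'v\|+\|v\|/a\big)\qquad\text{whenever }\ \bar\beta\ge2\beta+\gamma\|W\|_F. \tag{10}$$

**Lemma 4.** *Suppose that (7) holds, and that the inequality in (10) holds for both sample sizes $n-1$ and $n$ with the same $\bar\beta\ge1$. If $n\ge24p\bar\beta^2$, then $\|E\|_F^2\le32p\bar\beta^2/n$.*

**Proof.** We expand one step of the dynamics, as in [6]. For a unit vector $u$, put $v=D'u$ and $\varrho^2=\sum_{t\le n-2}(v'x_t)^2$. Then $\|v\|\le a$, and
$$\|X'u\|^2\ge\sum_{t\le n-2}(v'x_t+u'w_{t+1})^2\ge\varrho^2-2\sqrt p\,\bar\beta(\varrho+1)+\frac n4\ge\frac n4-3p\bar\beta^2\ge\frac n8.$$
In particular, $\|E_i\|\le\|X'E_i\|$. So (9) and (10) give $\|X'E_i\|\le2\bar\beta$, and hence $\|E_i\|^2\le32\bar\beta^2/n$. ∎

## Appendix B: Proof of Theorem 1

In this appendix and the next, $D$ is fixed and $O_P,o_P$ refer to a sequence of initial states. It suffices to consider such sequences. Take $\eta=0$ and $\delta=1/n$ in Appendix A. Then $h$ is polynomial in $n$, so $\beta=o(\sqrt n)$. Also $\sup_{n,t}\mathbb E\|y_t\|^2<\infty$, both $\|Y\|_F$ and $\|W\|_F$ are $O_P(\sqrt n)$, and $\omega=O_P(1)$.

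**Polynomial coordinates.** Let $D$ be regular, and let $\lambda$ be explosive with $m=m_\lambda$. Put $\mathbb F=\mathbb R$ if $\lambda$ is real, and $\mathbb F=\mathbb C$ otherwise. Choose a left Jordan chain $\ell=\ell_0,\ell_1,\dots,\ell_{m-1}$ over $\mathbb F$, and define
$$[x]=\sum_{j<m}(\ell_jx)\,\zeta^j\in\mathbb C[\zeta]/(\zeta^m),\qquad\text{so that}\qquad[Dx]=(\lambda+\zeta)[x].$$
This map is bijective on the generalized eigenspace of $\lambda$, and it vanishes on the others. It sends $\mathbb R^p$ onto $\mathbb F[\zeta]/(\zeta^m)$, because for non-real $\lambda$ the $\ell_j$ and their conjugates are linearly independent. If $m\ge2$, fix $e\in\mathbb R^p$ with $[e]=\zeta$.

**(b) implies (a).** Let $\|x_0\|\le R_n$. We have $[x_N]=(\lambda+\zeta)^NP$, where
$$P=[x_0]+\sum_{j\le N}(\lambda+\zeta)^{-j}[w_j],\qquad\|P\|=O_P(R_n).$$
Its constant term is $P(0)=\ell x_0+T+o_P(1)$, with $T=\sum_{j\ge1}\lambda^{-j}\ell w_j$.

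The real parts of the summands of $T$ have positive variance and uniformly bounded kurtosis. So the masses of their largest atoms are bounded away from one. Lévy's theorem [20] states that a convergent series of independent variables has no atom if the product of these masses is zero. Hence $T$ has no atom, and $\sup_y\mathbb P(|T-y|\le s)\to0$ as $s\to0$. It follows that $1/P(0)=O_P(1)$.

The coefficient of $\zeta^j$ in $1/P$ is therefore $O_P(R_n^j)$. In $(\lambda+\zeta)^{-N}$ it is $O(|\lambda|^{-n}n^j)$. By (2),
$$\|1/[x_N]\|=O_P\big(|\lambda|^{-n}(R_n+n)^{m-1}\big)=o_P(n^{-1/2}).$$

Given $u$ in the range of $\Pi$, choose $f$ of degree less than $p$ by Hermite interpolation. At each explosive $\lambda$, require $f(\lambda+\zeta)=[u]/[x_N]$ modulo $\zeta^{m_\lambda}$. At every other eigenvalue, require $f$ to vanish to full multiplicity. Then $f(D)x_N=u$. Interpolation is a fixed linear map, so $\tau=o_P(n^{-1/2})$ and $\gamma=o_P(1)$. Thus (10) holds with $\bar\beta=o_P(\sqrt n)$, with probability tending to one. The same is true for sample size $n-1$, and Lemma 4 gives $E=o_P(1)$.

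**Cancelling the exponential growth.** For the converse, we construct a combination of the state coordinates from which the term $D^tz$ almost disappears. Let $m\ge2$ and
$$x_0=\rho e+O(1),\qquad\varepsilon_n:=|\lambda|^n|\rho|^{1-m}=O(\sqrt n), \tag{11}$$
where $\rho=\rho_n$ is real. In particular, $|\rho|$ grows at least exponentially.

Let $Z$ be the representative of $[z]$ of degree less than $m$. Then $Z(\zeta)=\rho\zeta+\Xi(\zeta)$ with $\|\Xi\|=O_P(1)$. With probability tending to one, $-\Xi/\rho$ is a contraction of the closed unit disc of $\mathbb F$. Let $\hat\sigma$ be its fixed point, and put $\hat\sigma=0$ otherwise. Then $Z(\hat\sigma)=0$ with probability tending to one, and
$$\hat\sigma=O_P(1/|\rho|),\qquad\rho\hat\sigma+Z(0)=O_P(1/|\rho|). \tag{12}$$
For $\sigma\in\mathbb F$, define a row vector $v_\sigma$ as follows: $v_\sigma x$ is the value at $\sigma$ of the representative of $(1+\zeta/\lambda)^{-n}[x]$ of degree less than $m$. When $n|\sigma|\le1$,
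$$\|v_\sigma-\ell\|=O(n|\sigma|). \tag{13}$$

**Lemma 5.** *Assume (11). Let $\sigma\in\mathbb F$ be random, with $\sigma=O_P(1/|\rho|)$ and $Z(\sigma)=O_P(|\lambda|^{-n})$. Then*
$$v_\sigma x_t=\ell y_t+\lambda^tZ(\sigma)+d_t,$$
*where, for any random vectors $u_t$ with uniformly bounded second moments,*
$$\sum_{t<n}|d_t|(1+\|u_t\|)=O_P(\varepsilon_n+n^2/|\rho|).$$

**Proof.** We use (8). First, $v_\sigma s_t=0$. Second, (13) gives $|v_\sigma y_t-\ell y_t|\le O_P(n/|\rho|)\|y_t\|$.

For the remaining term, let $g_t$ be the representative of $(1+\zeta/\lambda)^{t-n}$. It has $g_t(0)=1$ and $\|g_t\|=O((n-t)^{m-1})$. The number $\lambda^{-t}v_\sigma D^tz$ is obtained by deleting the terms of degree at least $m$ from $g_tZ$ and evaluating at $\sigma$. For $|\sigma|\le1$, this gives
$$\lambda^{-t}v_\sigma D^tz=g_t(\sigma)Z(\sigma)+O\big(\|g_t\|\|Z\||\sigma|^m\big)=Z(\sigma)+\|g_t\|\,O_P\big(|\lambda|^{-n}|\rho|^{-1}+|\rho|^{1-m}\big).$$
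Therefore, with a single $O_P(1)$ factor common to all $t<n$,
$$|d_t|\le O_P(1)\Big((\varepsilon_n+|\rho|^{-1})\,|\lambda|^{(t-n)/2}+\frac{n\|y_t\|}{|\rho|}\Big).$$
Multiply the bracket by $1+\|u_t\|$ and sum over $t$. The expectation of this sum is $O(\varepsilon_n+n^2/|\rho|)$, so Markov's inequality finishes the proof. ∎

**(a) implies (b).** Suppose that, along a subsequence, there are random complex row vectors $v$ and a constant $c_*>0$ such that
$$\sum_{t<n}|vx_t|^2=O_P(n),\qquad\mathbb P\Big(\Big\|\sum_{t<n}w_{t+1}\overline{vx_t}\Big\|\ge c_*n\Big)\to1. \tag{14}$$
By (9), the second sum equals $EX(X'v^*)$, so $n/\|EX\|_F^2=O_P(1)$. On the other hand, (9) and Lemma 3 give
$$\|X'E_i\|^2\le\beta\|X'E_i\|+\big(\beta\|Y\|+\beta+\|W\|\|Y\|\big)\|E_i\|.$$
Hence $\|EX\|_F^2\le p\beta^2+O_P(n)\|E\|$. Since $\beta^2=o(n)$, we conclude that $1/\|E\|=O_P(1)$, and (a) fails. It remains to obtain (14) whenever (b) fails.

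The terms of $\sum_{t<n}w_{t+1}y_{t+1}'$ are centered and uncorrelated, so this sum is $O_P(\sqrt n)$. A left eigenvector $v$ of an explosive $\lambda$ satisfies $vy_t=\lambda^{-1}(vy_{t+1}-vw_{t+1})$. By (7), with probability tending to one,
$$\Big|\sum_{t<n}(vw_{t+1})\overline{vy_t}\Big|\ge\frac{n\|v\|^2}{5|\lambda|}\qquad\text{for all such } v. \tag{15}$$

If $D$ is irregular, take $x_0=0$. As in [4], [5], some explosive eigenvalue has a unit left eigenvector $v$ with $vz=0$. Then $vx_t=vy_t$, and (15) gives (14).

If $D$ is regular and (2) fails for $\lambda$, then $m\ge2$. Along a subsequence, the ball of radius $R_n$ contains $x_0=\rho e$, with $\rho^{m-1}$ a fixed positive multiple of $|\lambda|^n/\sqrt n$. So (11) holds. Apply Lemma 5 with $\sigma=\hat\sigma$ and $u_t=w_{t+1}$. With probability tending to one, $v_{\hat\sigma}x_t=\ell y_t+d_t$, and $\sum_t|d_t|(1+\|w_{t+1}\|)=O_P(\sqrt n)$. Together with (15) for $\ell$, this gives (14) for $v_{\hat\sigma}$. ∎

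## Appendix C: Proof of Theorem 2

We keep the notation of Appendix B. Now (11) holds with $\varepsilon_n\to0$. Regard $\mathbb F$ as a real Euclidean space, so that $\ell:\mathbb R^p\to\mathbb F$ is a real linear surjection.

**The mirrored system.** We use the classical causal representation of a noncausal Gaussian autoregression [21]. The process
$$\xi_t=-\sum_{j>t}\lambda^{t-j}\ell w_j$$
is stationary, has covariance $\Gamma\succ0$, and satisfies $\xi_{t+1}=\lambda\xi_t+\ell w_{t+1}$. Define a real linear map $H:\mathbb F\to\mathbb R^p$ by $H\xi_t=\mathbb E[w_{t+1}\mid\xi_t]$, and put
$$\tilde w_{t+1}=w_{t+1}-H\xi_t,\qquad\tilde C=\mathrm{Cov}(\tilde w_1),\qquad\tilde D=D+H\ell .$$

The pair $(w_1,\xi_0)$ is an invertible linear image of the nondegenerate pair $(w_1,\xi_1)$, so $\tilde C\succ0$. The vector $\tilde w_{t+1}$ is independent of $(w_1,\dots,w_t,\xi_t)$, and these variables determine $\xi_0,\tilde w_1,\dots,\tilde w_t$. Hence the $\tilde w_t$ are independent $\mathcal N(0,\tilde C)$ vectors, and they are independent of $\xi_0$.

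The matrices $D$ and $\tilde D$ agree on their common invariant subspace $\ker\ell$. On the quotient $\mathbb F$, the matrix $D$ acts as multiplication by $\lambda$; call this real map $F$. The matrix $\tilde D$ acts as $F+\ell H$, which is the regression matrix of $\xi_1$ on $\xi_0$. Since $\xi_0=F^{-1}(\xi_1-\ell w_1)$, that regression matrix is $\Gamma(F')^{-1}\Gamma^{-1}$. This proves (i).

**Two densities.** Put $\phi=\xi_0-\ell x_0$. Its density $\pi_n$ is Gaussian, with bounded mean and covariance $\Gamma$. We have $\xi_t=\ell x_t+\lambda^t\phi$, and so
$$x_{t+1}=Dx_t+H(\ell x_t+\lambda^t\phi)+\tilde w_{t+1}. \tag{16}$$

Let $\Delta=\rho\hat\sigma+Z(0)$ and $\psi=\phi+\Delta$. Since $[x_n]=(\lambda+\zeta)^n[z]$, the shift $\Delta$ is a function of $x_n$ alone. Replacing $\phi$ by $\psi$ therefore preserves Lebesgue measure on $\mathbb F\times\mathbb R^{pn}$. Let $\varphi$ be the $\mathcal N(0,\tilde C)$ density. By (16), the true density of $(\psi,x_1,\dots,x_n)$, evaluated at the realized point, is
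$$f_n=\pi_n(\phi)\prod_{t<n}\varphi(\tilde w_{t+1}).$$

For the second law, draw $\psi$ from $\pi_n$ and put $\tilde D_n=D+Hv_{\psi/\rho}$. By (13), $\tilde D_n\to\tilde D$ in probability. The density of $(\psi,x_1,\dots,x_n)$ under this law, evaluated at the same realized point, is
$$\tilde f_n=\pi_n(\phi+\Delta)\prod_{t<n}\varphi\big(\tilde w_{t+1}-H(v_\sigma x_t-\xi_t)\big),\qquad\sigma=\psi/\rho .$$

**Comparison.** We work under the true law. Since $\xi_n=\lambda^n(Z(0)+\phi)$, we have $\sigma=\hat\sigma+\lambda^{-n}\xi_n/\rho$. On the event $Z(\hat\sigma)=0$,
$$Z(\sigma)=\rho(\sigma-\hat\sigma)+\Xi(\sigma)-\Xi(\hat\sigma)=\lambda^{-n}\xi_n\big(1+O_P(1/|\rho|)\big).$$
Also $\xi_t=\ell y_t+\lambda^{t-n}\xi_n$. Lemma 5 with $u_t=\tilde w_{t+1}$ now gives
$$\sum_{t<n}|v_\sigma x_t-\xi_t|\,(1+\|\tilde w_{t+1}\|)=o_P(1).$$
By (12), $\Delta=o_P(1)$. Expanding the Gaussian exponents shows that $\tilde f_n/f_n\to1$ in probability. The total variation distance between the two joint laws is $\mathbb E(1-\tilde f_n/f_n)^+$, which tends to zero by bounded convergence. Discarding $\psi$ cannot increase it. ∎

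## Appendix D: Proof of Theorem 3

Write $g=g(D)$ and $\Lambda=\log(npa/(g\delta))$. In Appendix A take
$$\eta=c_1pb^2\Lambda/n,$$
where $c_1\ge128$ is fixed below. Until then, the constants $c$ do not depend on $c_1$. A sufficiently large constant in (3) ensures that $\eta\le1$, that $n\ge8p$, and that the condition for (7) holds. We work on the intersection of $\mathcal E$ and (7).

**Deterministic bounds.** For an explosive $\lambda$, let
$$f_\lambda(\zeta)=\prod_{j:\lambda_j\ne\lambda}\frac{\zeta-\lambda_j}{\lambda-\lambda_j}.$$
Then $f_\lambda(D)$ is the rank-one spectral projector of $\lambda$. Both $\|f_\lambda\|$ and $\|f_\lambda(D)\|$ are at most $(2a/g)^p$. Thus $\|D^{-j}\Pi\|\le p(2a/g)^p$ for all $j\ge0$. It follows that $\|Y\|_F$, $\|W\|_F$ and $\omega$ are all at most $\exp(cp\Lambda)$.

On the range of $I-\Pi$, the Schur form of $D$ is the sum of a diagonal matrix of norm at most $\exp(\eta)$ and a strictly triangular matrix of norm at most $2a$. Any product containing $p$ strictly triangular factors vanishes. Hence
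$$\|D^t(I-\Pi)\|\le\|I-\Pi\|\exp(\eta t)\sum_{j<p}\binom tj(2a)^j,$$
and we may take $\log h=\eta n+cp\Lambda$.

**Growth from every initial state.** Let $|\lambda|>\exp(\eta)$, with unit left eigenvector $\ell_\lambda$. Put $\chi_t=\ell_\lambda x_t$ and $U_t=\sum_{j<t}|\chi_j|^2$. Squaring the recursion for $\chi_t$ and summing gives
$$|\chi_t|^2=|\chi_0|^2+(|\lambda|^2-1)U_t+\sum_{j\le t}|\ell_\lambda w_j|^2+M_t,\qquad M_t=\sum_{j<t}2\,\mathrm{Re}\big(\overline{\lambda\chi_j}\,\ell_\lambda w_{j+1}\big).$$
On $\mathcal E$, the squared increments of $M_t$ sum to at most $4pb^2|\lambda|^2U_t$, and so do their conditional variances. Apply (6) to $-sM_t$, with
$$s=\frac{1-|\lambda|^{-2}}{8pb^2}\ge\frac{\eta}{16pb^2}.$$
Except with probability $\delta/p$, for all $t\le n$,
$$-M_t\le\tfrac12(|\lambda|^2-1)U_t+\frac{\log(p/\delta)}{s}\le\tfrac12(|\lambda|^2-1)U_t+\frac n8 .$$
By (7), it follows that $|\chi_t|^2\ge\eta U_t+n/8$ for $n/2\le t\le n$. Since $U_{t+1}=U_t+|\chi_t|^2$, the right side grows by a factor of at least $1+\eta$ at each step. Therefore
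$$|\ell_\lambda x_N|^2\ge(1+\eta)^{n/4}\ge\exp(\eta n/8).$$
Except with probability $\delta$, this holds for all such $\lambda$ at once.

**Conclusion.** Every $u$ in the range of $\Pi$ equals $f(D)x_N$, where
$$f=\sum_{|\lambda|>\exp(\eta)}\frac{\ell_\lambda u}{\ell_\lambda x_N}\,f_\lambda .$$
Hence $\tau\le\exp(cp\Lambda-\eta n/16)$. Now fix $c_1$ so large that $\gamma(1+\|W\|_F)\le1$. Then (10) holds with $\bar\beta^2=c\,b^4p^2\Lambda$, and the same argument applies to sample size $n-1$. By (3), $n\ge24p\bar\beta^2$, and Lemma 4 gives
$$\|\hat D_n-D\|_F^2\le\frac{c\,b^4p^3\Lambda}{n}\le\epsilon^2.$$
The excluded events have total probability at most an absolute multiple of $\delta$. Rescaling $\delta$ only changes $c$. No bound in the argument depends on $x_0$. ∎
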